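\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{note}[theo]{Note}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{appr}{Approach}[section]
\newtheorem{sche}{Scheme}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Optimal single-shot phase retrieval]{Single-shot phase retrieval in Sobolev space: optimal rates for level-dependent and fixed reference waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{phase retrieval, holography, Sobolev space, reference wave, optimal recovery, pixel intensity}
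\subjclass[2020]{Primary 94A12; 41A25; 42C40}

\begin{abstract}
Single-shot holography asks for a signal $f$ from the intensity $|f+g|^2$ of its interference with one reference wave $g$. For $f\in H^s(\R^d)$ with $s>d/2$, Li, Fan and Han recovered $f$ from samples of mesh $h=2^{-N}$ with error $O(h^\alpha)$, where $\alpha\le1$ and $\alpha<(s-d/2)/2$. In this paper the optimal order $h^s$ is attained with the same plane and spherical waves. When the intensity is averaged over pixels, the minimax error is determined for every $s>0$. It has order $h^s$, $h^{d/2}\sqrt{\log(1/h)}$ and $h^{2s^2/d}$ above, at and below $s=d/2$, respectively, and its dependence on the signal norm, the reference amplitude and the noise level is also sharp. These waves change with $N$. For $s>d/2$ we further show that the best bounded wave which does not change with $N$ loses exactly the factor $N^{2s/(2s+d)}$, up to powers of $\log N$. One hologram with the wave that we construct determines every function of positive Sobolev smoothness.
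\end{abstract}
\maketitle

\section{Introduction}
In phase retrieval (PR) a signal has to be reconstructed from measurements that carry no phase. In the version that comes from holography, the measurements are taken from the interference intensity
\begin{align}\label{hologram}
|f(x)+g(x)|^2=|f(x)|^2+f(x)\overline{g(x)}+\overline{f(x)}g(x)+|g(x)|^2,\quad x\in\R^d,
\end{align}
where $f$ is the target signal and $g$ is a known reference wave. It is an instance of affine PR (cf. \cite{CCS,GSWX}). Our subject is the best possible accuracy with which a function in Sobolev space can be recovered from one such intensity. We first recall the background.

\subsection{Background on digital holography}
The function \eqref{hologram} is called a hologram (\cite{Gabor}). The signal can be read off from the term $f\bar g$, once that term has been separated from $|f|^2$ and $\bar fg$. Phase-shifting holography (\cite{YZ}) separates them by recording several holograms, with $g$ multiplied by different unimodular constants. This requires the object to stay still. Off-axis holography (\cite{LU}) needs only one shot. It uses a rapidly oscillating $g$, which moves the three terms to different frequency bands. The bands are disjoint for suitably bandlimited signals, but they overlap for a general Sobolev function.

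\subsection{Earlier single-shot results}
Liebling, Blu and Unser \cite{LBU} retrieved the object wave by a local fit to the samples of one off-axis hologram. Seelamantula et al.\ \cite{SPDU} obtained exact recovery when the modulated spectrum is confined to a quadrant and the reference is stronger than the object. For radiating solutions of the Helmholtz equation, Novikov \cite{Nov} gave multipoint recovery formulas of high order. More recently, Novikov and Sivkin \cite{NS1,NS2} gave two-point formulas on a single plane, for plane and spherical references. These formulas rest on far-field expansions, which a Sobolev function does not have.

The closest work is that of Li, Fan and Han \cite{LFH}. Let $f\in H^s(\R^d)$ and $d/2<s_0<s$, and let $\{g_N\}$ be a uniformly admissible sequence of plane or spherical waves (the definition is recalled in subsection \ref{oldadm}). From samples of $|f+g_N|^2$ with mesh $2^{-N}$ they constructed an approximation whose $L^2$ error on a bounded region is $O(2^{-N\min\{1,s-s_0\}/2})$ \cite[Theorem 1.1]{LFH}. Their detailed estimates \cite[Theorems 4.4 and 4.7]{LFH} give
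\begin{align}\label{oldrate}
O\big(2^{-N\min\{1,(s-s_0)/2\}}\big).
\end{align}
To our knowledge, \eqref{oldrate} is the best rate available for this problem. It leaves three questions open. What is the optimal rate? What can be recovered if $s\le d/2$? What is possible if the reference wave may not change with $N$, so that all levels come from the same hologram?

\subsection{The optimal recovery problem and the main results}\label{problem}
Some definitions come first. The region of interest (ROI) $\Omega\subseteq\R^d$ is bounded and measurable, with nonempty interior. At level $N$ we write $h=2^{-N}$ and call $Q_k=h(k+[0,1)^d)$, $k\in\Z^d$, the \textbf{pixels}. A \textbf{measurement} is a probability measure $\mu$ which is either a Dirac mass (a point measurement) or the normalized Lebesgue measure of a cube. It records the intensity
\[
\|f+g\|_\mu^2:=\int|f+g|^2\,d\mu .
\]
Point measurements are used only when $s>d/2$. \textbf{Data with noise $\delta$} are numbers $b_\mu\ge0$, one for each measurement, such that
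\begin{align}\label{noise}
h^d\sum_\mu\big|b_\mu-\|f+g\|_\mu\big|^2\le\delta^2 .
\end{align}
The \textbf{pixel detector} consists of the measurements on all pixels, and the \textbf{lattice detector} consists of the Dirac masses on $h\Z^d$. Measurements for which $\|g\|_\mu$ is infinite or undefined are left out. For either detector, the minimax error is
\[
E_N(g;R,\delta):=\inf_S\ \sup\big\{\|f-S(b)\|_{L^2(\Omega)}:\ \|f\|_{H^s}\le R,\ b\text{ satisfies }\eqref{noise}\big\},
\]
where $S$ runs over all maps from data to $L^2(\Omega)$.

The plane and spherical waves of amplitude $a>0$ are $ae^{\ii\mathcal K\cdot x}$ and $ae^{\ii\nu|x|}/|x|$. For the latter we always assume $0\notin\overline\Omega$. Let $0<\sigma<1$. Such a wave is \textbf{$\sigma$-oscillating} at level $N$ if $\dist(h\mathcal K_l,\pi\Z)\ge\sigma$ for some coordinate $l$, respectively if $h|\nu|\ge\sigma$. It is \textbf{$\sigma$-resolved} if $h\|\mathcal K\|_\infty$, respectively $h|\nu|$, lies in $[\sigma,\pi-\sigma]$. The second condition is stronger, and it says that a fringe is a few pixels wide. Finally, for $0<t\le1$ put
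\begin{align}\label{omega}
\omega_s(t):=\begin{cases}
t^{2s/d},&0<s<d/2,\\
t\sqrt{\log(e/t)},&s=d/2,\\
t,&s>d/2,
\end{cases}
\end{align}
and put $\omega_s(t):=1$ for $t>1$. Our first result summarizes Theorems \ref{upper} and \ref{lower}.

\begin{theo}\label{main1}
(1) Let $s>d/2$ and let $\{g_N\}$ be uniformly admissible plane or spherical waves. From $O(2^{Nd})$ point values of $|f+g_N|^2$ one can compute $S_Nf$ such that
\[
\|f-S_Nf\|_{L^2(\Omega)}=O(2^{-Ns})
\]
uniformly on every ball of $H^s(\R^d)$. No method using $O(2^{Nd})$ point values has a better order.

(2) Let $s>0$ and let $g$ be a $\sigma$-resolved plane or spherical wave of amplitude $a$. For all $N\ge N_0$, $a>0$, $R>0$ and $0\le\delta\le R$,
\begin{align}\label{minimax}
E_N(g;R,\delta)\asymp\ep+R\,\omega_s(\ep/a),\qquad \ep:=R\,2^{-Ns}+\delta .
\end{align}
This holds for the pixel detector, and also for the lattice detector if $s>d/2$. The number $N_0$ and the constants depend only on $d,s,\sigma,\Omega$. The lower bound holds for every reference wave with $|g|\le a$ on $\Omega$.
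\end{theo}

\begin{rem}
(1) For fixed $a$ and $R$ and exact data, \eqref{minimax} reads
\[
E_N\asymp 2^{-2Ns^2/d}\ \ (s<d/2),\qquad \sqrt N\,2^{-Nd/2}\ \ (s=d/2),\qquad 2^{-Ns}\ \ (s>d/2).
\]
(2) The exponent $s$ is more than twice the exponent in \eqref{oldrate}. For $H^2(\R^2)$, for example, an exponent below $1/2$ is replaced by $2$. (3) The upper bounds are attained by a local, noniterative method. It needs an integer $m\ge s$, but not $s$, $R$ or $\delta$.
\end{rem}

In Theorem \ref{main1}, as in \cite{LFH}, each level has its own wave. One plane or spherical wave $g$ cannot serve all levels, since $\ii\psi g$ and $-\ii\psi g$ have the same hologram for every real bump function $\psi$. Our second result, which summarizes Theorems \ref{fixedupper} and \ref{fixedlower}, shows that a rough wave can, and at what cost.

\begin{theo}\label{main2}
Let $s>d/2$ and $\beta:=2s/(2s+d)$, and use the pixel detector.

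(1) There is a reference wave $g$ with $|g|\le1$, independent of $N$, such that for every $R>0$
\[
E_N(g;R,0)=O\big((N\log^2N)^\beta\,2^{-Ns}\big).
\]
Moreover, $|f+g|$ determines $f$ uniquely in $\bigcup_{t>0}H^t(\R^d)$.

(2) For every bounded $g$ and every sufficiently large $R$, there are infinitely many $N$ with
\[
E_N(g;R,0)\ge cR\,(N/\log N)^\beta\,2^{-Ns},
\]
where $c>0$ depends only on $d,s,\Omega$.
\end{theo}

\subsection{On the kernel used in the reconstruction}\label{kernel}
Let $\pi_{m-1}$ be the space of complex polynomials on $\R^d$ of total degree less than $m$. In place of the nonnegative refinable function of \cite{LFH}, we use a bounded, compactly supported function $\Phi$ with
\begin{align}\label{repro}
\sum_{k\in\Z^d}P(k)\Phi(\cdot-k)=P,\qquad P\in\pi_{m-1}.
\end{align}
For $d=1$, interpolate a sequence on each interval $[l,l+1)$ by the polynomial in $\pi_{m-1}$ with nodes $l,\ldots,l+m-1$. This shift-invariant rule has a kernel supported in $[-m,m]$ that satisfies \eqref{repro}. For general $d$ we take the tensor product, and we fix this $\Phi$. Smooth choices, such as the spline quasi-interpolation kernels (cf. \cite{dBF}), would change only the constants.

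\subsection{Outline of the paper}
Section \ref{prelim} collects the tools from approximation theory. In Section \ref{schemesec} we set up a scheme that is exact for polynomial signals, estimate its error, and verify its hypothesis for plane and spherical waves. Theorem \ref{main1} is proved in subsection \ref{firstmain} and Theorem \ref{main2} in subsection \ref{secondmain}. Subsection \ref{final} interprets the two new exponents.

\section{Preliminary}\label{prelim}
\subsection{Notation}
Throughout, $m\in\mathbb N$ and $0<s\le m$. The positive constants $c,C,N_0$ depend only on $d,m,s,\sigma,\Omega$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$. The Euclidean norm is $|\cdot|$, the coordinate vectors are $\mathbf e_l$, and
\[
\|f\|_{H^s}^2=(2\pi)^{-d}\int_{\R^d}|\widehat f(\xi)|^2(1+|\xi|^2)^sd\xi .
\]
Put $L:=\lceil10m/\sigma\rceil$ and
\begin{gather*}
U_k:=h(k+[-L,L]^d),\qquad \Phi_k:=\Phi(\cdot/h-k),\\
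\Lambda_N:=\{k\in\Z^d:\ h(k+[-m,m]^d)\cap\Omega\ne\emptyset\}.
\end{gather*}
Then $\#\Lambda_N\le C2^{Nd}$, and $\Phi_k=0$ on $\Omega$ for $k\notin\Lambda_N$. For a sequence $t=(t_k)$ let $\|t\|_h:=(h^d\sum_k|t_k|^2)^{1/2}$. The function $\omega_s$ is nondecreasing and $\omega_s(t)/t$ is nonincreasing, so
\begin{align}\label{doubling}
\omega_s(Mt)\le M\omega_s(t)\qquad(M\ge1).
\end{align}

We need two facts about $P\in\pi_{m-1}$. For every measurement $\mu$ and every $x\in\supp\mu$,
\begin{align}\label{poly}
|P(x)|\le m^d\|P\|_\mu,\qquad\text{and}\qquad \sup_{U_k}|P|\le Ch^{-d/2}\|P\|_{L^2(Q_k)}.
\end{align}
The first is trivial for a Dirac mass. For a cube it follows from the tensor Legendre expansion and $\sum_{n<m}(2n+1)=m^2$. The second follows by scaling from the equivalence of norms on $\pi_{m-1}$.

\subsection{Preliminary of Sobolev space}
The results in the rest of this section are classical in nature. We include the short proofs. H\"older's inequality gives
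\begin{align}\label{interp}
\|u\|_{H^s}\le\|u\|_{L^2}^{1-s/m}\|u\|_{H^m}^{s/m}.
\end{align}
The next lemma limits the concentration of a Sobolev function on a small set, and it is where $\omega_s$ enters.

\begin{lem}\label{conc}
If $0\le\tau\le1$ is measurable and $\|\tau\|_{L^2}\le t$, then $\|\tau f\|_{L^2}\le C\omega_s(t)\|f\|_{H^s}$.
\end{lem}
\begin{proof}
We may assume $t<1$. Write $f=f_0+f_1$, where $\widehat{f_0}$ is the restriction of $\widehat f$ to $|\xi|\le T:=t^{-2/d}$. By the Cauchy--Schwarz inequality,
\[
\|\tau f\|_{L^2}\le t\|f_0\|_{L^\infty}+\|f_1\|_{L^2}
\le\Big[Ct\Big(\int_{|\xi|\le T}\frac{d\xi}{(1+|\xi|^2)^s}\Big)^{1/2}+T^{-s}\Big]\|f\|_{H^s}.
\]
In the three cases of \eqref{omega} the integral is at most $CT^{d-2s}$, $C\log(eT)$ and $C$. Also $T^{-s}=t^{2s/d}\le\omega_s(t)$.
\end{proof}

\begin{lem}\label{localapp}
For $f\in H^s(\R^d)$ there are $P_k\in\pi_{m-1}$, $k\in\Z^d$, such that
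\begin{align}\label{L2app}
\sum_k\|f-P_k\|^2_{L^2(U_k)}\le Ch^{2s}\|f\|^2_{H^s}.
\end{align}
If $s>d/2$, the same polynomials satisfy
\begin{align}\label{supapp}
h^d\sum_k\sup_{U_k}|f-P_k|^2\le Ch^{2s}\|f\|^2_{H^s}.
\end{align}
\end{lem}
\begin{proof}
Let $t>d/2$ and $u\in H^t(\R^d)$. Then $u=G*w$, where $\widehat G=(1+|\xi|^2)^{-t/2}$ and $\|w\|_{L^2}=\|u\|_{H^t}$. All derivatives of $\widehat G$ are in $L^2$, so $(1+|y|)^dG\in L^2$. Hence
$|u(x)|^2\le C_t\int|w(y)|^2(1+|x-y|)^{-2d}dy$.
Take the supremum over $k+[-L,L]^d$, sum over $k$ and rescale. This gives
\begin{align}\label{amalgam}
h^d\sum_k\sup_{U_k}|u|^2\le C_t\int|\widehat u(\xi)|^2(1+h^2|\xi|^2)^td\xi .
\end{align}
Write $f=f_0+f_1$, where $\widehat{f_0}$ is the restriction of $\widehat f$ to $|\xi|\le1/h$. Let $P_k\in\pi_{m-1}$ be the Taylor polynomial of $f_0$ at $hk$. Taylor's formula and \eqref{amalgam}, applied with $t=d$ to the derivatives of $f_0$ of order $m$, yield
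\[
h^d\sum_k\sup_{U_k}|f_0-P_k|^2\le C\int_{|\xi|\le1/h}|h\xi|^{2m}|\widehat f(\xi)|^2d\xi\le Ch^{2s}\|f\|_{H^s}^2 .
\]
Now \eqref{L2app} follows from $\|f_1\|_{L^2}\le h^s\|f\|_{H^s}$ and the bounded overlap of the $U_k$. For \eqref{supapp}, apply \eqref{amalgam} to $f_1$ with $t=s$.
\end{proof}

\subsection{Approximation from nodal values}
\begin{prop}\label{synth}
Let $f$ and $P_k$ be as in Lemma \ref{localapp}. For any complex numbers $z_k$, $k\in\Lambda_N$,
\[
\Big\|f-\sum_{k\in\Lambda_N}z_k\Phi_k\Big\|_{L^2(\Omega)}\le Ch^s\|f\|_{H^s}+C\big\|(z_k-P_k(hk))_{k\in\Lambda_N}\big\|_h .
\]
If $s>d/2$, then $P_k(hk)$ may be replaced by $f(hk)$.
\end{prop}
\begin{proof}
Since $\Phi$ is bounded and compactly supported, $\|\sum_kt_k\Phi_k\|_{L^2}\le C\|t\|_h$. It therefore suffices to treat $z_k=P_k(hk)$, with the sum over all of $\Z^d$. By \eqref{repro}, on a pixel $Q_l$ we have
\[
f-\sum_kP_k(hk)\Phi_k=(f-P_l)+\sum_{\|k-l\|_\infty\le m}(P_l-P_k)(hk)\,\Phi_k .
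\]
For these $k$ we have $Q_k\subseteq U_k\cap U_l$. So \eqref{poly} gives
\[
h^{d/2}|(P_l-P_k)(hk)|\le m^d\big(\|f-P_l\|_{L^2(U_l)}+\|f-P_k\|_{L^2(U_k)}\big).
\]
Take the squared $L^2(Q_l)$ norm, sum over $l$ and use \eqref{L2app}. The last assertion follows from \eqref{supapp}.
\end{proof}

\section{A high-order scheme for single-shot phase retrieval and $m$-admissible reference waves}\label{schemesec}

\subsection{A two-step scheme with truncation}
The division of the recovery into a nodal step and a synthesis step is taken from \cite{LFH}. The nodal formula of that paper is exact when $f$ is constant. We ask for exactness on $\pi_{m-1}$.

\begin{defi}\label{adm}
A reference wave $g$ is \textbf{$m$-admissible} at $x$ on the measurements $\mu_0,\ldots,\mu_J$, with constants $(A,W)$, if the following two items hold.

(i) $x\in\supp\mu_0$, and $\|g\|_{\mu_j}\le A$ for all $j$.

(ii) There are weights $w_j\in\mathbb C$ with $\sum_j|w_j|\le W$ such that
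\begin{align}\label{exact}
\sum_jw_j\big(\|P+g\|^2_{\mu_j}-\|g\|^2_{\mu_j}\big)=P(x)\qquad\text{for all }P\in\pi_{m-1}.
\end{align}
\end{defi}

Formula \eqref{exact} amplifies errors where $|f|$ is much larger than $|g|$. At such places, however, the hologram gives a good bound for $|f|$, and we truncate at that bound. Let $T_\rho$ be the nearest-point projection of $\mathbb C$ onto the disc $\{|z|\le\rho\}$. It is $1$-Lipschitz.

\begin{tcolorbox}
\begin{sche}\label{scheme}
\textbf{step (1)}: At a node $x$, with data $b_j=b_{\mu_j}$, compute
\begin{align}\label{nodal}
z=\sum_jw_j\big(b_j^2-\|g\|_{\mu_j}^2\big),\quad \rho=m^d(b_0+A),\quad \mathring f(x)=T_\rho(z).
\end{align}
\textbf{step (2)}: Put $S_Nf:=\sum_{k\in\Lambda_N}\mathring f(hk)\Phi_k$.
\end{sche}
\end{tcolorbox}

\subsection{Analysis of the recovery error of Scheme \ref{scheme}}
\begin{theo}\label{local}
Let $g$ be as in Definition \ref{adm}, and let $b_j\ge0$ and $P\in\pi_{m-1}$. Suppose that $|b_j-\|P+g\|_{\mu_j}|\le e$ and $\|P\|_{\mu_j}\le\lambda$ for all $j$. Then
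\begin{align}\label{localbound}
|\mathring f(x)-P(x)|\le2m^d\big[(1+AW)e+\lambda\min\{1,We\}\big].
\end{align}
\end{theo}
\begin{proof}
We have $|b_j^2-\|P+g\|^2_{\mu_j}|\le e(2\lambda+2A+e)$. By \eqref{exact} it follows that $|z-P(x)|\le We(2\lambda+2A+e)$. By \eqref{poly},
\[
|P(x)|\le m^d\|P\|_{\mu_0}\le m^d(b_0+e+A)=\rho+m^de,
\]
so $|T_\rho(P(x))-P(x)|\le m^de$. Since $T_\rho$ is $1$-Lipschitz,
\[
|\mathring f(x)-P(x)|\le We(2\lambda+2A+e)+m^de .
\]
This proves \eqref{localbound} when $We\le1$. On the other hand, $b_0\le\lambda+A+e$ gives
\[
|\mathring f(x)-P(x)|\le\rho+m^d\lambda\le m^d(2\lambda+2A+e).
\]
This proves \eqref{localbound} when $We>1$, because then $A\le AWe$.
\end{proof}

\begin{theo}\label{global}
Suppose that for each $k\in\Lambda_N$ the wave $g$ is $m$-admissible at $hk$, with constants $(A,W)$, on measurements $\mu_{k,j}$ supported in $U_k$. Let $\|f\|_{H^s}\le R$, let $P_k$ be as in Lemma \ref{localapp}, and put
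\[
e_k:=\max_j\big|b_{\mu_{k,j}}-\|P_k+g\|_{\mu_{k,j}}\big| .
\]
If $\ep\ge\max\{\|(e_k)\|_h,Rh^s\}$, then
\[
\|f-S_Nf\|_{L^2(\Omega)}\le C\big[(1+AW)\ep+R\,\omega_s(W\ep)\big].
\]
\end{theo}
\begin{proof}
Put $\lambda_k=\sup_{U_k}|P_k|$, $\tau_k=\min\{1,We_k\}$ and $\tau=\sum_{k\in\Lambda_N}\tau_k1_{Q_k}$. By Proposition \ref{synth} and Theorem \ref{local}, it suffices to estimate $\|(\lambda_k\tau_k)\|_h$. By \eqref{poly},
\[
h^{d/2}\lambda_k\le C\big(\|f\|_{L^2(Q_k)}+\|f-P_k\|_{L^2(Q_k)}\big).
\]
Since $0\le\tau\le1$ and $\|\tau\|_{L^2}\le W\ep$, we obtain
\begin{align}\label{lamtau}
\|(\lambda_k\tau_k)\|_h\le C\|\tau f\|_{L^2}+CRh^s\le CR\,\omega_s(W\ep)+C\ep,
\end{align}
where the first inequality uses \eqref{L2app} and the second uses Lemma \ref{conc}.
\end{proof}

\begin{note}\label{shift}
The Sobolev norm is translation invariant. Hence Proposition \ref{synth} and Theorem \ref{global} hold, with the same constants, on any translate of the lattice $h\Z^d$.
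\end{note}

\subsection{A criterion for $m$-admissibility}
One criterion will serve for all waves in this paper. Its proof uses a filter whose characteristic polynomial has multiple zeros. That device is known in phase-stepping interferometry from the work of Surrel \cite{Sur1,Sur2}.

Let $\mu$ be either the Dirac mass at $0$ or the Lebesgue measure on $[0,1)^d$. For $j\in\mathcal J:=\{0,\ldots,5m-1\}^d$, let $\mu_j$ be the image of $\mu$ under $u\mapsto x+h(j+u)$. Here $h$ may be any positive number.

\begin{theo}\label{criterion}
There are $\eta,C>0$, depending only on $d,m,\sigma$, with the following property. Suppose that for all $j\in\mathcal J$ and $\mu$-almost all $u$,
\begin{align}\label{form}
g(x+h(j+u))=G(u)+\kappa\big(e^{\ii\theta\cdot j}\Pi(u)+r_j(u)\big),
\end{align}
where $\kappa\in\mathbb C\setminus\{0\}$, $G$ is bounded, $|r_j|\le\eta$, $|\Pi|\le1$, $|\int\Pi\,d\mu|\ge\sigma$, and $\theta\in\R^d$ satisfies $\dist(\theta_l,\pi\Z)\ge\sigma$ for some $l$. Then \eqref{exact} holds on $\{\mu_j\}_{j\in\mathcal J}$ for some weights with $\sum_j|w_j|\le C/|\kappa|$.
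\end{theo}
\begin{proof}
We may assume $x=0$ and $h=1$. Fix a norm on $\pi_{m-1}$ and put $\zeta=e^{\ii\theta_l}$. The points $1,\zeta,\bar\zeta$ are distinct. By Hermite interpolation there is a unique polynomial $\Gamma(t)=\sum_{n=0}^{4m-1}c_nt^n$ such that $\Gamma$ vanishes to order $2m$ at $1$ and to order $m$ at $\zeta$, and $\Gamma-1$ vanishes to order $m$ at $\bar\zeta$. Its coefficients depend continuously on $\zeta$, which ranges over a compact set, so $|c_n|\le C$. For a univariate polynomial $p$ we have $\sum_nc_np(n)t^n=p(t\frac{d}{dt})\Gamma(t)$. Therefore, if $\deg q<2m$ and $\deg p<m$,
\begin{align}\label{filter}
\sum_nc_nq(n)=0,\qquad \sum_nc_np(n)\zeta^n=0,\qquad \sum_nc_np(n)\bar\zeta^{\,n}=p(0).
\end{align}

Define $\mathcal T$ on $\pi_{m-1}$ by $(\mathcal TP)(y)=\int P(y+u)\overline{\Pi(u)}\,d\mu(u)$. It is $\int\overline\Pi\,d\mu$ times the identity, plus an operator of norm at most $C$ that lowers the degree. Hence $\|\mathcal T^{-1}\|\le C$.

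Let $Y_j(P)=\|P+g\|^2_{\mu_j}-\|g\|^2_{\mu_j}$. By \eqref{form},
\begin{align}\label{Yj}
Y_j(P)=q(j)+\bar\kappa e^{-\ii\theta\cdot j}(\mathcal TP)(j)+\kappa e^{\ii\theta\cdot j}\overline{(\mathcal TP)(j)}+\mathcal R_jP .
\end{align}
Here $q(y)=\int\big(|P(y+u)|^2+2\Re[P(y+u)\overline{G(u)}]\big)d\mu(u)$ is a polynomial of degree less than $2m$. The remainder $\mathcal R_jP=2\Re[\bar\kappa\int P(j+u)\overline{r_j(u)}\,d\mu(u)]$ is real-linear in $P$, with norm at most $C\eta|\kappa|$.

For $Y\in\R^{\mathcal J}$ and $j\in\{0,\ldots,m-1\}^d$ put
\[
(\mathcal FY)_j=\bar\kappa^{-1}e^{\ii\theta\cdot j}\sum_nc_nY_{j+n\mathbf e_l}.
\]
By \eqref{filter}, $\mathcal F$ annihilates the first and third terms of \eqref{Yj} and maps the second to the values $(\mathcal TP)(j)$. Let $\mathcal I$ be a fixed linear left inverse of the restriction map from $\pi_{m-1}$ to $\{0,\ldots,m-1\}^d$, and put $\mathcal L=\mathcal T^{-1}\mathcal I\mathcal F$. Then $\|\mathcal L\|\le C/|\kappa|$ and
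\[
\mathcal LY(P)=P+\mathcal RP,
\]
where $\mathcal R$ is real-linear and $\|\mathcal R\|\le C\eta$. Choose $\eta$ so that $\|\mathcal R\|\le1/2$. The map
\begin{align}\label{weights}
Y\longmapsto\big((\mathrm{Id}+\mathcal R)^{-1}\mathcal LY\big)(0)
\end{align}
is real-linear from $\R^{\mathcal J}$ to $\mathbb C$, so it has the form $\sum_jw_jY_j$ with $w_j\in\mathbb C$. It has norm at most $C/|\kappa|$ and sends $Y(P)$ to $P(0)$.
\end{proof}

\subsection{$m$-admissible plane and spherical waves on $\R^d$}\label{oldadm}
\begin{theo}\label{waves}
Let $g$ be a plane or spherical wave of amplitude $a$, and let $N\ge N_0$ and $k\in\Lambda_N$. In each of the following cases $g$ is $m$-admissible at $x=hk$, with $A\le Ca$ and $W\le C/a$, on at most $(5m)^d$ measurements supported in $U_k$.

(i) $g$ is $\sigma$-resolved. The measurements can be taken from the pixel detector, and also from the lattice detector.

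(ii) $g$ is $\sigma$-oscillating. The measurements are point measurements, and for a plane wave they belong to the lattice detector.
\end{theo}
\begin{proof}
For $N\ge N_0$ we have $|g|\asymp a$ on $U_k$, and in the spherical case $|x|\asymp1$. We apply Theorem \ref{criterion} with $G=0$, $\kappa=g(x)$ and $\Pi(u)=e^{\ii\theta\cdot u}$, decreasing its parameter $\sigma$ if necessary. For the Dirac mass, $\int\Pi\,d\mu=1$. For the Lebesgue measure and $\|\theta\|_\infty\le\pi$,
\[
\Big|\int\Pi\,d\mu\Big|=\prod_{l=1}^d\frac{\sin(\theta_l/2)}{\theta_l/2}\ge(2/\pi)^d .
\]

A plane wave satisfies \eqref{form} with $\theta=h\mathcal K$ and $r_j=0$. This proves (i) and (ii) for plane waves.

For a $\sigma$-resolved spherical wave take $\theta=h\nu x/|x|$, so that $\sigma/\sqrt d\le\|\theta\|_\infty\le\pi-\sigma$. Since $h|\nu|\le\pi$, Taylor's formula gives $\nu(|x+hy|-|x|)=\theta\cdot y+O(h)$ for $y\in[0,5m]^d$. Hence $g(x+hy)=g(x)(e^{\ii\theta\cdot y}+O(h))$, and \eqref{form} holds for $N\ge N_0$.

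For a $\sigma$-oscillating spherical wave put $t=\pi/(2|\nu|)\le\pi h/(2\sigma)$, and sample at $x_j=x+jt\,x/|x|$ for $0\le j<5m$. These points lie in $U_k$, and
\[
g(x_j)=g(x)\,e^{\pm\ii\pi j/2}(1+jt/|x|)^{-1}=g(x)\big(e^{\pm\ii\pi j/2}+O(h)\big).
\]
Apply Theorem \ref{criterion} in dimension one, with mesh $t$, to the restrictions of $g$ and $P$ to this line.
\end{proof}

We now compare with \cite[Definitions 3.1 and 3.2]{LFH}. In that paper a node $x$ has two neighbours $x',x''$. They are $x\pm h\mathbf e_l$ for a plane wave and $(1\pm h)x$ for a spherical wave. In the second case the nodes stay in a fixed compact subset of $\R^d\setminus\{0\}$. Put $u=g_N(x)-g_N(x')$ and $v=g_N(x)-g_N(x'')$. The sequence $\{g_N\}_{N\ge1}$ is \textbf{uniformly admissible} if its values at these points are uniformly bounded and, for some $\gamma>0$,
\begin{align}\label{LFHadm}
uv\ne0,\qquad\max\{|u|,|v|\}\le\gamma|\Im(u\bar v)|
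\end{align}
at all nodes and levels.

\begin{prop}\label{compare}
If $\{g_N\}$ is uniformly admissible, then its amplitudes are bounded above and away from zero, and there is $\sigma>0$ such that every $g_N$ is $\sigma$-oscillating at level $N$.
\end{prop}
\begin{proof}
Let $(\theta,\epsilon)=(h\mathcal K_l,0)$ in the plane case and $(\theta,\epsilon)=(h\nu|x|,h)$ in the spherical case. Then $g_N(x')=g_N(x)e^{\ii\theta}/(1+\epsilon)$ and $g_N(x'')=g_N(x)e^{-\ii\theta}/(1-\epsilon)$. Consequently
\[
|\Im(u\bar v)|=\frac{4|g_N(x)|^2}{1-\epsilon^2}|\sin\theta|\sin^2\frac\theta2,\qquad |v|\ge2|g_N(x)|\Big|\sin\frac\theta2\Big| .
\]
Since $\epsilon\le1/2$, \eqref{LFHadm} gives $|g_N(x)||\sin\theta|\ge3/(8\gamma)$. Both factors are bounded above, so both are bounded away from zero.
\end{proof}

\section{Optimal single-shot phase retrieval for functions in Sobolev space}

\subsection{The first main result: plane and spherical reference waves}\label{firstmain}
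\begin{appr}\label{approach}
\textbf{Input}: level $N$, order $m$, ROI $\Omega$, a wave $g$ and measurements $\mu_{k,j}$ as in Theorem \ref{waves}, and the data for these measurements.

\textbf{Step 1}: For each $k\in\Lambda_N$ compute the weights \eqref{weights}. Put $A=\max_{k,j}\|g\|_{\mu_{k,j}}$.

\textbf{Step 2}: For each $k\in\Lambda_N$ compute $\mathring f(hk)$ by \eqref{nodal}.

\textbf{Output}: $S_Nf=\sum_{k\in\Lambda_N}\mathring f(hk)\Phi_k$.
\end{appr}

The approach uses $O(2^{Nd})$ measurements and a bounded amount of work per node.

\subsubsection{\textbf{Recovery error of Approach \ref{approach}}}
\begin{theo}\label{upper}
Let $g$, $N$ and the measurements be as in Theorem \ref{waves}, with $s>d/2$ in the case of point measurements. If $\|f\|_{H^s}\le R$ and the data satisfy \eqref{noise}, then
\[
\|f-S_Nf\|_{L^2(\Omega)}\le C\big[\ep+R\,\omega_s(\ep/a)\big],\qquad\ep=Rh^s+\delta .
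\]
\end{theo}
\begin{proof}
By the triangle inequality, the numbers $e_k$ of Theorem \ref{global} satisfy
\[
e_k\le\max_j\|f-P_k\|_{\mu_{k,j}}+\max_j\big|b_{\mu_{k,j}}-\|f+g\|_{\mu_{k,j}}\big| .
\]
The first term is at most $h^{-d/2}\|f-P_k\|_{L^2(U_k)}$ for pixels, and at most $\sup_{U_k}|f-P_k|$ for points. Each measurement is used at no more than $(2L+1)^d$ nodes. So Lemma \ref{localapp} and \eqref{noise} give $\|(e_k)\|_h\le C\ep$. Now apply Theorem \ref{global} with $A\le Ca$ and $W\le C/a$, and use \eqref{doubling}.
\end{proof}

\subsubsection{\textbf{Optimality of Approach \ref{approach}}}
The lower bounds come from pairs of signals $F\pm v$. We use the identity
\begin{align}\label{polar}
|F+v+g|^2-|F-v+g|^2=4\Re\big(v\,\overline{(F+g)}\big),
\end{align}
which also underlies the injectivity criteria of affine PR (cf. \cite{GSWX}). Let $\{\mu_k\}$ be either detector, and suppose that
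\begin{align}\label{pair}
\|F\|_{H^s}\le\frac R2,\quad\|v\|_{H^s}\le\frac R2,\quad \big\|\big(\|F+v+g\|_{\mu_k}-\|F-v+g\|_{\mu_k}\big)_k\big\|_h\le\delta .
\end{align}
Then the exact data of $F+v$ are also data of $F-v$ with noise $\delta$. Hence
\begin{align}\label{twopoint}
E_N(g;R,\delta)\ge\|v\|_{L^2(\Omega)} .
\end{align}

Let $x_k$ be the barycentre of $\mu_k$, and call $x_k+h[-\frac12,\frac12)^d$ its \textbf{cell}. For the pixel detector the cells are the pixels. Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\psi\le1$ and $\psi(0)=1$, and put $\psi_{x,r}=\psi((\cdot-x)/r)$. By \eqref{interp}, for $0<r\le1$,
\begin{align}\label{bumps}
\|\psi_{x,r}\|_{L^2}\asymp r^{d/2},\quad \|\psi_{x,r}\|_{H^s}\le Cr^{d/2-s},\quad \Big\|\sum_kt_k\psi_{x_k,h}\Big\|_{H^s}\le Ch^{-s}\|t\|_h .
\end{align}
The next lemma turns nearly equal data into equal data.

\begin{lem}\label{correct}
Let $\lambda\ge2a>0$ and $v_0\in C_c^\infty(\R^d)$. Suppose that $F=\lambda$ and $|g|\le a$ on every cell that meets $\supp v_0$. Put $t_k=\int\Re(v_0\overline{(\lambda+g)})\,d\mu_k$. Then there is a real function $v_1$, supported in those cells, such that
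\[
\|v_1\|_{H^s}\le C\lambda^{-1}h^{-s}\|t\|_h
\]
and, for every $\alpha\in\R$, the two signals $F\pm\alpha(v_0+v_1)$ have the same exact data.
\end{lem}
\begin{proof}
For each of those cells, $n_k:=\int\psi_{x_k,h}(\lambda+\Re g)\,d\mu_k\ge c\lambda$. Put $v_1=-\sum_k(t_k/n_k)\psi_{x_k,h}$. Then $\int\Re((v_0+v_1)\overline{(F+g)})\,d\mu_k=0$ for all $k$. The claims follow from \eqref{polar} and \eqref{bumps}.
\end{proof}

We also need signals that are as large as possible on a small cube. For $0<r\le1$ let $\ell_s(r)$ be $r^{s-d/2}$, $\sqrt{\log(e/r)}$ or $1$, according as $s<d/2$, $s=d/2$ or $s>d/2$. In the critical case we use a smooth form of Moser's logarithmic functions \cite{Moser}.

\begin{lem}\label{plateau}
For $0<r\le1$ there is $F_r\in C_c^\infty(\R^d)$ with $F_r=1$ on $[-2r,2r]^d$ and $\|F_r\|_{H^s}\le C/\ell_s(r)$.
\end{lem}
\begin{proof}
Let $\chi\in C_c^\infty(\R^d)$ equal $1$ on $[-2,2]^d$. Take $F_r=\chi(\cdot/r)$ if $s<d/2$, and $F_r=\chi$ if $s>d/2$. If $s=d/2$, put $n=1+\lfloor\log_2(1/r)\rfloor$ and $F_r=n^{-1}\sum_{l=0}^{n-1}\chi(2^l\cdot)$. From $|\widehat\chi(\xi)|\le C(1+|\xi|)^{-d-1}$ we get
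\[
|\widehat{F_r}(\xi)|\le\frac Cn\sum_{l=0}^{n-1}\frac{2^l}{(2^l+|\xi|)^{d+1}}\le\frac{C}{n(1+|\xi|)^d}\min\Big\{1,\frac{2^n}{1+|\xi|}\Big\}.
\]
Integration gives $\|F_r\|^2_{H^{d/2}}\le C/n$, and $n\asymp\log(e/r)$.
\end{proof}

\begin{theo}\label{lower}
Let $N\ge N_0$, $a,R>0$ and $0\le\delta\le R$. Put $\ep=Rh^s+\delta$ and $\mathcal E=\ep+R\,\omega_s(\ep/a)$.

(i) If $g$ is any Borel function with $|g|\le a$ on $\Omega$, then $E_N(g;R,\delta)\ge c\,\mathcal E$ for either detector.

(ii) If $g$ is a $\sigma$-resolved plane or spherical wave of amplitude $a$ and $\delta=0$, then there are $f_\pm$ with $\|f_\pm\|_{H^s}\le R$, $|f_++g|\equiv|f_-+g|$ and $\|f_+-f_-\|_{L^2(\Omega)}\ge c\,\mathcal E$. Thus the order cannot be improved even if the entire hologram is known.

(iii) If $s>d/2$, then for any reference wave and any $n\ge1$ point measurements, every method has error at least $cRn^{-s/d}$ for some $f$ with $\|f\|_{H^s}\le R$.
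\end{theo}
\begin{proof}
Choose $r_0\in(0,1]$ and $N_0$, depending on $\Omega$, such that for $N\ge N_0$ we have $h\le r_0$ and some barycentre $x_*=x_{k_*}$ satisfies $x_*+[-2r_0,2r_0]^d\subseteq\Omega$. Write $\psi_r=\psi_{x_*,r}$ and $E=E_N(g;R,\delta)$. We prove (i) in three steps.

\textbf{Step 1}: $E\ge c\ep$. Take $F=0$ and $v=z\psi_h$, where $|z|=cRh^{s-d/2}$ and the argument of $z$ is chosen so that $\Re(z\int\psi_h\bar g\,d\mu_{k_*})=0$. By \eqref{polar} the signals $\pm v$ have the same data. So \eqref{twopoint} and \eqref{bumps} give $E\ge cRh^s$.

Next take $F=0$ and $v=c\delta\psi_{r_0}$. The differences in \eqref{pair} are at most $2c\delta$, and at most $Ch^{-d}$ of them are nonzero. As $\delta\le R$, \eqref{pair} holds for small $c$. Hence $E\ge c\delta$.

\textbf{Step 2}: Let $0<r\le r_0$. Put $\lambda=c_1R\,\ell_s(r)$ and $F=\lambda F_r(\cdot-x_*)$, where the constant $c_1$ is so small that $\|F\|_{H^s}\le R/2$. We claim that
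\begin{align}\label{claim}
E\ge c\min\{Rr^s,\lambda\ep/a\}.
\end{align}
If $r<h$ or $\lambda<2a$, the minimum is at most $2\ep$ and Step 1 applies. So assume $r\ge h$ and $\lambda\ge2a$. Put
\[
v_0=\ii\alpha\psi_r,\qquad \alpha=c_2r^{-d/2}\min\{Rr^s,\lambda\ep/a\},
\]
with a small constant $c_2$. At most $C(r/h)^d$ cells meet $\supp v_0$, and they lie in $x_*+[-2r,2r]^d$. The numbers of Lemma \ref{correct} are $t_k=\alpha\int\psi_r\,\Im g\,d\mu_k$, so $|t_k|\le\alpha a$. Consequently
\begin{align}\label{twobounds}
\|v_0\|_{H^s}\le Cc_2R,\qquad \lambda^{-1}\|t\|_h\le C\alpha r^{d/2}a/\lambda\le Cc_2\ep .
\end{align}

If $\delta\le Rh^s$, take $v=v_0+v_1$ with $v_1$ from Lemma \ref{correct}. The data of $F\pm v$ coincide, and $\|v_1\|_{H^s}\le Cc_2R$ because $\ep\le2Rh^s$.

If $\delta>Rh^s$, take $v=v_0$. On the cells above $\Re(F\pm v+g)\ge\lambda/2$. By \eqref{polar}, the $k$th difference in \eqref{pair} is therefore at most $4|t_k|/\lambda$ in modulus. By \eqref{twobounds} and $\ep\le2\delta$, these differences have norm at most $Cc_2\delta$.

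In both cases \eqref{pair} holds for small $c_2$. Moreover $\Im v=\alpha\psi_r$, so $\|v\|_{L^2(\Omega)}\ge c\alpha r^{d/2}$. This proves \eqref{claim}.

\textbf{Step 3}: Let $\tau=\min\{1,\ep/a\}$. By \eqref{claim}, $E\ge cR\min\{r^s,\tau\ell_s(r)\}$ for all $0<r\le r_0$. Choose $r=r_0\tau^{2/d}$ if $s<d/2$, $r=r_0\tau^{1/d}$ if $s=d/2$, and $r=r_0$ if $s>d/2$. In each case the minimum is at least $c\,\omega_s(\tau)$; for $s=d/2$ we use $\tau\log(e/\tau)\le1$. Together with Step 1, this proves (i).

For (ii), we may replace $a$ by $\sup_\Omega|g|$, in view of \eqref{doubling}. On $\Omega$ we have $|g|\ge ca$, and the derivatives of $g$ of order $n\le m$ are bounded by $Cah^{-n}$. So \eqref{interp} gives
\[
\|\psi_rg\|_{H^s}\le Car^{d/2}h^{-s}\qquad(h\le r\le r_0).
\]
Let $E$ now denote the supremum of $\|v\|_{L^2(\Omega)}$ over all $F,v$ of norm at most $R/2$ with $\Re(v\overline{(F+g)})\equiv0$. Step 1 holds with $F=0$ and $v=\ii cRh^{s-d/2}\psi_hg/a$. In Step 2, keep $F$ and $\alpha$ and take $v=\ii\alpha\psi_r(1+g/\lambda)$. Then $v\overline{(F+g)}$ is purely imaginary, $|v|\ge\alpha\psi_r/2$, and
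\[
\|v\|_{H^s}\le C\alpha r^{d/2}\big(r^{-s}+ah^{-s}/\lambda\big)\le Cc_2R .
\]
Thus \eqref{claim} holds. Step 3 is unchanged, and (ii) follows from \eqref{polar}.

Item (iii) is the classical bump argument for sampling (cf. \cite{NT}). A fixed cube in $\Omega$ contains an open subcube, with centre $x$ and side $r\asymp n^{-1/d}$, that is free of sampling points. The signals $\pm cRr^{s-d/2}\psi_{x,r}$ have the same data, and \eqref{bumps} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Take $m=\lceil s\rceil$. Part (1) follows from Proposition \ref{compare}, Theorem \ref{upper} with $\delta=0$, and Theorem \ref{lower} (iii). Part (2) follows from Theorems \ref{upper} and \ref{lower} (i). For a spherical wave we also use $\sup_\Omega|g|\le Ca$ and \eqref{doubling}.
\end{proof}

\subsection{The second main result: one reference wave for all levels}\label{secondmain}
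In this subsection $s>d/2$, $m=\lceil s\rceil$, $\sigma=1/2$ and $\beta=2s/(2s+d)$. The detector is the pixel detector and the data are exact.

\subsubsection{\textbf{Construction of the wave}}
At every scale we place weak fringes on a sparse family of small patches. Let $B$ be the least power of $2$ with $B\ge10m$. For $n\ge2$ let $K_n$ be the least of $B,B^2,\ldots$ with $K_n^{s+d/2}\ge n\log^2n$. Then
\begin{align}\label{Kn}
K_n^s\le C(n\log^2n)^\beta .
\end{align}
The pixel size, period, amplitude and patch set of stage $n$ are
\[
h_n=B^{-n},\quad p_n=K_nh_n,\quad a_n=K_n^{d/2-s},\quad \mathcal M_n=p_n\Z^d+h_n[B/2,B)^d .
\]
Each cube $p_nk+h_n[B/2,B)^d$ is called a \textbf{patch}, and its lower corner is denoted by $y_{n,k}$. The set $\mathcal M_n$ has density $\vartheta_n=(B/(2K_n))^d$, so $a_n\vartheta_n\le(B/2)^d/(n\log^2n)$. Fix $n_0\ge2$ such that
\begin{align}\label{summable}
\sum_{n\ge n_0}a_n\vartheta_n\le\frac12,\qquad p_n\le\frac12\quad(n\ge n_0).
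\end{align}
Starting from $g^{(n_0-1)}=0$, define
\begin{align}\label{recursion}
g^{(n)}(x)=\big(1-a_n1_{\mathcal M_n}(x)\big)g^{(n-1)}(x)+a_n1_{\mathcal M_n}(x)\,\ii^{\lfloor x_1/h_n\rfloor},
\end{align}
where $x_1$ is the first coordinate of $x$. This is a convex combination, so $|g^{(n)}|\le1$. Since $4$ divides $K_n$, the coefficients in \eqref{recursion} are $p_n\Z^d$-periodic. On a unit cube, $g^{(n)}-g^{(n-1)}$ has $L^1$ norm at most $2a_n\vartheta_n$. By \eqref{summable},
\begin{align}\label{fixedwave}
g:=\lim_{n\to\infty}g^{(n)}
\end{align}
exists almost everywhere, and $|g|\le1$.

\begin{prop}\label{patch}
For $n\ge n_0$ and $k\in\Z^d$, the wave \eqref{fixedwave} is $m$-admissible at $y_{n,k}$ on the pixels $y_{n,k}+h_n(j+[0,1)^d)$, $j\in\mathcal J$, with $A=1$ and $W\le C/a_n$.
\end{prop}
\begin{proof}
We first show that for any two stages $l<l'$,
\begin{align}\label{dichotomy}
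\text{either}\quad p_{l'}\le h_l\quad\text{or}\quad\mathcal M_l\cap\mathcal M_{l'}=\emptyset .
\end{align}
All the lengths involved are powers of $B$. So if $p_{l'}>h_l$, then both $p_l$ and $p_{l'}$ are integer multiples of $Bh_l$. Modulo $Bh_l$, the coordinate $x_1$ lies in $h_l[B/2,B)$ on $\mathcal M_l$, and in $h_{l'}[B/2,B)\subseteq[0,h_l)$ on $\mathcal M_{l'}$. This proves \eqref{dichotomy}.

Let $D$ be the patch with corner $y_{n,k}$. It contains the pixels in the statement, as $B/2\ge5m$. If $l<n$ and $\mathcal M_l$ meets $D$, then $p_n\le h_l$ by \eqref{dichotomy}. In that case $D\subseteq p_n(k+[0,1)^d)$ lies in one pixel of side $h_l$, on which the coefficients of stage $l$ are constant. Hence $g^{(n-1)}$ equals a constant $z$ on $D$. Since $4$ divides $K_n$ and $B/2$,
\[
g^{(n)}\big(y_{n,k}+h_n(j+u)\big)=(1-a_n)z+a_n\ii^{\,j_1}\qquad(j\in\mathcal J,\ u\in[0,1)^d).
\]

By \eqref{dichotomy} again, a stage $l>n$ either has $p_l\le h_n$, so that its coefficients are $h_n\Z^d$-periodic, or leaves the values on $D$ unchanged. Compose these affine steps and pass to the limit. We obtain $g=\Pi_*g^{(n)}+G_*$ almost everywhere on $D$, where $G_*$ is bounded and $h_n\Z^d$-periodic, and
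\[
\Pi_*=\prod_{l>n,\ p_l\le h_n}(1-a_l1_{\mathcal M_l})\ \ge\ 1-\sum_{l>n,\ p_l\le h_n}a_l1_{\mathcal M_l}.
\]
The function $\Pi_*$ is $h_n\Z^d$-periodic and takes values in $[0,1]$. By \eqref{summable} its mean over a pixel of side $h_n$ is at least $1/2$. Thus \eqref{form} holds with $\kappa=a_n$, $\theta=(\pi/2)\mathbf e_1$, $r_j=0$, $\Pi(u)=\Pi_*(h_nu)$ and $G(u)=(1-a_n)z\Pi(u)+G_*(h_nu)$. Theorem \ref{criterion} completes the proof.
\end{proof}

\subsubsection{\textbf{Recovery from one hologram}}
\begin{appr}\label{approach2}
\textbf{Input}: ROI $\Omega$, the wave \eqref{fixedwave}, and the pixel intensities of a level $N$ with $2^{-N}\le h_{n_0}$.

\textbf{Step 1}: Take the largest $n$ with $h_n\ge2^{-N}$. Average the intensities to obtain those of the pixels of side $h_n$.

\textbf{Step 2}: Compute $\mathring f(y_{n,k})$ by \eqref{nodal} with the weights of Proposition \ref{patch}, for all $k$ such that $y_{n,k}+p_n[-m,m]^d$ meets $\Omega$.

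\textbf{Output}: $\widetilde S_Nf=\sum_k\mathring f(y_{n,k})\,\Phi((\cdot-y_{n,k})/p_n)$.
\end{appr}

\begin{theo}\label{fixedupper}
If $\|f\|_{H^s}\le R$ and $N\ge N_0$, then
\[
\|f-\widetilde S_Nf\|_{L^2(\Omega)}\le CR(1+R)(N\log^2N)^\beta\,2^{-Ns}.
\]
Moreover, $\widetilde S_Nf\to f$ in $L^2(\Omega)$ for every $f\in\bigcup_{t>0}H^t(\R^d)$. In particular, two such functions with the same hologram coincide almost everywhere on $\R^d$.
\end{theo}
\begin{proof}
The nodes $y_{n,k}$ are distinct points of $h_n\Z^d$. Apply Lemma \ref{localapp} with mesh $h_n$. Let $P$ be the polynomial attached to $y_{n,k}$, and let $e_k$ be the supremum of $|f-P|$ on $y_{n,k}+h_n[-L,L]^d$. By \eqref{supapp}, $\|(e_k)\|_{h_n}\le CRh_n^s$.

By the Sobolev embedding, $\|f\|_{L^\infty}\le CR$. So Theorem \ref{local} applies with $e=e_k$ and $\lambda=CR+e_k$. With Proposition \ref{patch} it gives
\[
|\mathring f(y_{n,k})-f(y_{n,k})|\le C(1+R)a_n^{-1}e_k .
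\]
Now use Proposition \ref{synth} on the lattice $\{y_{n,k}\}_k$, which has mesh $p_n$ (Note \ref{shift}). Since $\|\cdot\|_{p_n}=K_n^{d/2}\|\cdot\|_{h_n}$ and $a_n^{-1}K_n^{d/2}=K_n^s$,
\[
\|f-\widetilde S_Nf\|_{L^2(\Omega)}\le CRp_n^s+C(1+R)a_n^{-1}K_n^{d/2}Rh_n^s\le CR(1+R)K_n^sh_n^s .
\]
The first assertion follows from \eqref{Kn}, $n\le N$ and $h_n<B2^{-N}$.

Next let $f\in H^t(\R^d)$, where we may assume $0<t\le m$. Apply Theorem \ref{global} with smoothness $t$ on the same lattice of mesh $p_n$. The measurements have density $h_n^{-d}=K_n^dp_n^{-d}$. So \eqref{L2app} allows the choice $\ep=C_tK_n^{d/2}p_n^t\|f\|_{H^t}$, while $A=1$ and $W=C/a_n$. The numbers $K_n$ and $1/a_n$ grow polynomially in $n$, and $p_n$ decays exponentially. Hence $\ep\to0$ and $W\ep\to0$, which proves the convergence. Uniqueness follows because $g$ does not depend on $\Omega$.
\end{proof}

\subsubsection{\textbf{The exponent $\beta$ cannot be lowered}}
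The idea is that a bounded function has little room to oscillate on a cube where its average is nearly maximal.

\begin{theo}\label{fixedlower}
Let $g$ be measurable with $|g|\le a$ on $\Omega$, where $a>0$, and let $R\ge Ca$. For every $n\ge N_0$, at least half of the levels $N\in\{n,\ldots,2n-1\}$ satisfy
\[
E_N(g;R,0)\ge cR\,(N/\log N)^\beta\,2^{-Ns}.
\]
\end{theo}
\begin{proof}
Fix a dyadic cube $D_0\subseteq\Omega$ of side at most $1$. Put $\lambda=2a$, and take $F\in C_c^\infty(\R^d)$ with $F=\lambda$ on $D_0$ and $\|F\|_{H^s}\le R/2$. This is possible because $R\ge Ca$. On $D_0$ the function $w=\lambda+\Re g$ takes values in $[a,3a]$. For a dyadic cube $D\subseteq D_0$ let
\[
\gamma(D)=\int_D\Im g\Big/\int_Dw\ \in[-1,1],
\]
and let $\gamma_j$ be the maximum of $\gamma(D)$ over such cubes of side $2^{-j}$. Since $\gamma(D)$ is a convex combination of the values of $\gamma$ on the children of $D$, the sequence $\gamma_j$ is nondecreasing.

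Let $l$ be the largest integer such that $K:=2^l$ satisfies $K^{s+d/2}\le n/\log n$. For $n\ge N_0$ we have $1\le l\le C\log n$, and $\gamma_{n-l}$ is defined. Put $\Delta_N=\gamma_{N+ml}-\gamma_{N-l}\ge0$. Telescoping gives $\sum_{N=n}^{2n-1}\Delta_N\le2(m+1)l$. Hence at least half of these $N$ satisfy
\begin{align}\label{goodlevel}
\Delta_N\le4(m+1)l/n\le CK^{-s-d/2}.
\end{align}

Fix such an $N$ and let $h=2^{-N}$. Choose a dyadic cube $D\subseteq D_0$, with side $r=Kh$ and centre $x_D$, such that $\gamma(D)=\gamma_{N-l}$. Put $\gamma_*=\gamma_{N+ml}$ and $X=\gamma_*w-\Im g$. Then $|X|\le4a$ on $D$, and
\begin{align}\label{Xfacts}
\int_{D'}X\ge0,\qquad \int_DX=\Delta_N\int_Dw\le3a\Delta_Nr^d,
\end{align}
where $D'$ is any dyadic subcube of $D$ of side $hK^{-m}$.

Take $v_0=(\ii-\gamma_*)\psi_{x_D,r}$. Then $\Re(v_0\overline{(\lambda+g)})=-\psi_{x_D,r}X$, so the numbers of Lemma \ref{correct} are $t_k=-h^{-d}\int_{Q_k}\psi_{x_D,r}X$. They vanish unless $Q_k\subseteq D$. On each $D'$ the function $\psi_{x_D,r}$ is within $CK^{-m}$ of a constant in $[0,1]$. The first relation in \eqref{Xfacts} therefore gives
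\[
|t_k|\le h^{-d}\int_{Q_k}X+CaK^{-m}\qquad(Q_k\subseteq D).
\]
The integrals on the right are nonnegative, so their $\ell^2$ norm is at most their sum. By \eqref{Xfacts}, \eqref{goodlevel} and $m\ge s$,
\[
\|t\|_h\le h^{-d/2}\int_DX+CaK^{-m}r^{d/2}\le Car^{d/2}\big(K^{d/2}\Delta_N+K^{-m}\big)\le Car^{d/2}K^{-s}.
\]

Let $v=v_0+v_1$, with $v_1$ from Lemma \ref{correct}. That lemma and \eqref{bumps} give $\|v\|_{H^s}\le Cr^{d/2-s}$. Since $\Im v=\psi_{x_D,r}$, we also have $\|v\|_{L^2(\Omega)}\ge cr^{d/2}$. Multiply $v$ by a real number so that its $H^s$ norm is $R/2$. Then \eqref{twopoint} yields
\[
E_N(g;R,0)\ge cRr^s=cRK^s2^{-Ns}.
\]
Finally, $K^s\ge c(n/\log n)^\beta\ge c(N/\log N)^\beta$.
\end{proof}

Theorems \ref{fixedupper} and \ref{fixedlower} prove Theorem \ref{main2}.

\begin{note}
The two bounds differ by the factor $(\log N)^{3\beta}$, which we have not removed. The wave \eqref{fixedwave} is discontinuous. It shows what is possible for bounded references, and we make no claim about its optical realization.
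\end{note}

\subsection{A final remark: interpretation of the exponents from the perspective of fringe contrast}\label{final}
Where $|f|\approx\lambda$ is much larger than $a$, the fringes of the hologram have contrast about $a/\lambda$, and \eqref{localbound} allows errors to grow by the factor $\lambda/a$. For $s>d/2$ the signals are bounded, and this costs only a constant. For $s<d/2$ a signal of unit norm can have height $r^{s-d/2}$ on a cube of side $r$. With $a=1$, the fringes on that cube can be imitated by a signal of unit norm as soon as $r^{d/2}h^{-s}\le1$. The phase on the cube is then lost. At $r=h^{2s/d}$ this costs $r^s=h^{2s^2/d}$ in $L^2$.

The slower rate is thus caused by bright spots. Indeed, if $f$ is bounded, then in \eqref{lamtau} we may use $\|\tau f\|_{L^2}\le W\ep\|f\|_{L^\infty}$. Approach \ref{approach} then has error at most $C(1+\|f\|_{L^\infty}/a)(Rh^s+\delta)$ for every $0<s\le m$.

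A fixed bounded wave has to share its contrast among all scales. An error of order $(Kh)^s$ requires fringes of amplitude about $K^{d/2-s}$ on one pixel in every $K^d$. This uses the share $K^{-s-d/2}$ in \eqref{summable}, and the shares must be summable over the levels. So $K^{s+d/2}$ is about $N$, and the loss $K^s$ is about $N^{2s/(2s+d)}$.

\begin{thebibliography}{99}

\bibitem{dBF} C. de Boor, G. J. Fix, Spline approximation by quasiinterpolants, {\it Journal of Approximation Theory}, 8, 19--45, 1973.

\bibitem{CCS} Y. Chen, C. Cheng, Q. Sun, Phase retrieval of complex and vector-valued functions, arXiv:1909.02078, 2019.

\bibitem{Gabor} D. Gabor, A new microscopic principle, {\it Nature}, 161, 777--778, 1948.

\bibitem{GSWX} B. Gao, Q. Sun, Y. Wang, Z. Xu, Phase retrieval from the magnitudes of affine linear measurements, {\it Advances in Applied Mathematics}, 93, 121--141, 2018.

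\bibitem{LU} E. N. Leith, J. Upatnieks, Reconstructed wavefronts and communication theory, {\it Journal of the Optical Society of America}, 52, 1123--1130, 1962.

\bibitem{LFH} Y. Li, S. Fan, D. Han, Single-shot phase retrieval: a holography-driven problem in Sobolev space, arXiv:2303.02839, 2023.

\bibitem{LBU} M. Liebling, T. Blu, M. Unser, Complex-wave retrieval from a single off-axis hologram, {\it Journal of the Optical Society of America A}, 21(3), 367--377, 2004.

\bibitem{Moser} J. Moser, A sharp form of an inequality by N. Trudinger, {\it Indiana University Mathematics Journal}, 20, 1077--1092, 1971.

\bibitem{NT} E. Novak, H. Triebel, Function spaces in Lipschitz domains and optimal rates of convergence for sampling, {\it Constructive Approximation}, 23, 325--350, 2006.

\bibitem{Nov} R. G. Novikov, Multipoint formulas for phase recovering from phaseless scattering data, {\it Journal of Geometric Analysis}, 31, 1965--1991, 2021.

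\bibitem{NS1} R. G. Novikov, V. N. Sivkin, A two-point phase recovering from holographic data on a single plane, {\it Inverse Problems}, 42(4), 045009, 2026.

\bibitem{NS2} R. G. Novikov, V. N. Sivkin, A two-point phase recovering with spherical wave reference, arXiv:2608.20301, 2026.

\bibitem{SPDU} C. S. Seelamantula, N. Pavillon, C. Depeursinge, M. Unser, Exact complex-wave reconstruction in digital holography, {\it Journal of the Optical Society of America A}, 28(6), 983--992, 2011.

\bibitem{Sur1} Y. Surrel, Design of algorithms for phase measurements by the use of phase stepping, {\it Applied Optics}, 35(1), 51--60, 1996.

\bibitem{Sur2} Y. Surrel, Design of phase-detection algorithms insensitive to bias modulation, {\it Applied Optics}, 36(4), 805--807, 1997.

\bibitem{YZ} I. Yamaguchi, T. Zhang, Phase-shifting digital holography, {\it Optics Letters}, 22, 1268--1270, 1997.

\end{thebibliography}
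\end{document}
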